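# A design-invariant sampling law for causal inference from adaptive experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Design-based normal approximations for the augmented inverse-propensity-weighted (AIPW) estimator require its realized variance to concentrate. Adaptive designs can violate this requirement, and Wald sets may then undercover. We add to the AIPW estimator a random correction that raises its observed variance to a chosen budget. When the budget is adequate, the corrected estimator has the same sampling law under every adaptive design and every adaptive outcome model, up to an exponentially small error in total variation. This law depends on the population only through the unit-level effects, which may vary arbitrarily over time. For $T$ units with bounded outcomes and treatment probabilities at least $\varepsilon$, the resulting Wald set has coverage at least $1-\alpha-\exp(-cT\varepsilon)$. When the realized variance does concentrate, the correction can be made negligible, and the central limit theorem of Li and Zhao (2026) follows. Lower bounds show that the exponential order is optimal and that the added variance cannot in general be avoided. A second construction gives simultaneous inference for $o(T/\log T)$ arms and allows outcomes to depend on earlier assignments.

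## 1 Introduction

An adaptive experiment lets the data collected so far determine how the next unit is randomized. Bandit algorithms use this freedom to favor promising arms, and covariate-adaptive designs use it to balance the treatment groups. Such experiments often run over long periods, so early and late units need not resemble each other. The design-based framework suits this situation because it fixes the potential outcomes and attributes all randomness to the assignments.

Li and Zhao (2026) developed this framework for general adaptive designs. Their main theorems give asymptotic normality of the AIPW estimator and validity of its Wald sets, provided that the accumulated conditional covariance concentrates around its mean. Sengupta et al. (2025) used a related condition of design stability. Without such a condition, normal limits can fail (Zhang et al., 2020). Hadad et al. (2021) and Bibaut et al. (2021) restored them by reweighting units, but reweighting changes the estimand when effects vary over time. Saco (2026) stated a normal limit for the studentized estimator without variance stabilization; Example 1 below shows that bounded outcomes and overlap alone cannot give such a limit.

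Concentration inequalities do cover time-varying effects under all designs (Howard et al., 2021; Waudby-Smith et al., 2022), but with critical values larger than the Gaussian ones. Closest to our work, Martinez-Taboada and Ramdas (2026) and Ramdas and Martinez-Taboada (2026) constructed nonasymptotic confidence sets under martingale dependence that attain Gaussian critical values in the limit. The latter paper sets a variance budget from a pilot and checks it against the observed variance, as we do. Its model has a common conditional mean, which here would mean constant treatment effects, and it pays for a polynomial approximation error by enlarging the set.

This paper makes two contributions.

**Design-based theory without variance convergence.** We introduce a *completed* AIPW estimator whose law is free of the design and the outcome model, up to an exponentially small error (Theorem 1). Variance convergence is replaced by a one-sided, observable bound, which can always be arranged under bounded outcomes and overlap. We then show that effect heterogeneity can only improve coverage, again up to an exponentially small error (Theorem 2). This remains true when the budget is estimated from the experiment itself (Theorem 3).

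**Many arms and history-dependent outcomes.** An arm-by-arm version has error bounds that grow only linearly in the number of arms (Theorem 4). It gives coverage guarantees for all closed convex sets, even when the unit-level effects are random and depend on the history.

Several ingredients are borrowed. Adding noise to fill out the conditional variance is standard in martingale limit theory, where it yields polynomial rates (Bolthausen, 1982). The product $\prod_t(1+i\lambda x_t)$ comes from McLeish (1974). Lou et al. (2024) produced nearly Gaussian observations by truncating signed kernels. Our gamma rescaling is an integral form of unbiased estimation of powers of a mean (Halmos, 1946). We also use saddlepoint tilting (Daniels, 1954) and rejection sampling of logged assignments (Dudík et al., 2012).

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the positive semidefinite order, and $\mathrm{TV}$ for total variation distance. The standard normal density in any dimension is $\phi$, the univariate distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. A sample covariance matrix of $T\ge2$ vectors has divisor $T-1$. Euler's number is $\mathrm e$.

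## 2 Setting

### 2.1 Adaptive randomization and treatment effects

We use the setting of Li and Zhao (2026). Units $t=1,\dots,T$ have fixed covariates and fixed potential outcomes $Y_t(z)$ for arms $z=1,\dots,K$. Unit $t$ receives arm $Z_t$ and reveals $Y_t=Y_t(Z_t)$. The history $H_t$ consists of the data on earlier units and the covariates of unit $t$.

**Definition 1 (Adaptive randomization).** The probabilities $e_t(z)=\mathbb P(Z_t=z\mid H_t)$ are known, strictly positive functions of $H_t$.

Let $\mathbf Y_t=(Y_t(1),\dots,Y_t(K))^\top$, with average $\bar{\mathbf Y}=(\bar Y(1),\dots,\bar Y(K))^\top$. Fix a $Q\times K$ matrix $C$ of full row rank. The unit-level effects are $\tau_t=C\mathbf Y_t$, and the estimand is $\tau=C\bar{\mathbf Y}$. Let $S$ be the sample covariance matrix of the $\tau_t$.

### 2.2 The AIPW estimator and variance convergence

Let $\hat m_t(z)$ be any prediction of $Y_t(z)$ based on $H_t$. Define
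$$\tilde Y_t(z)=\frac{\mathbf 1(Z_t=z)}{e_t(z)}\{Y_t-\hat m_t(z)\},\qquad \hat Y_t(z)=\hat m_t(z)+\tilde Y_t(z),\qquad \xi_t=C\hat{\mathbf Y}_t,$$
where $\hat{\mathbf Y}_t$ collects the $\hat Y_t(z)$. The AIPW estimator is $\hat\tau=T^{-1}\sum_t\xi_t$. Let $\hat V$ be the sample covariance matrix of the $\xi_t$. With $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$,
$$\mathbb E(\xi_t\mid\mathcal F_{t-1})=\tau_t,\quad\text{a nonrandom vector.}\tag{1}$$

Put $\check V=T^{-1}\sum_t\operatorname{cov}(\hat{\mathbf Y}_t\mid H_t)$ and $V=\mathbb E\check V$. Let $\ell_t=\{\max|Y_t(z)|+\max|\hat m_t(z)|\}/\min e_t(z)$, with extrema taken over arms and histories. Theorem 4 of Li and Zhao (2026) shows that $\sqrt T(CVC^\top)^{-1/2}(\hat\tau-\tau)$ is asymptotically standard normal if
$$\|\check V-V\|=o_{\mathbb P}\{\lambda_{\min}(V)\},\qquad \max_t\ell_t^2=o\{T\lambda_{\min}(V)\}.\tag{2}$$
Their Theorem 5 adds a fourth-moment condition and shows that the Wald set based on $(\hat\tau,\hat V)$ is asymptotically valid. The first part of (2) is the variance convergence condition. It cannot simply be deleted.

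**Example 1.** Let $K=2$, $C=(-1,1)$, $Y_t(z)\equiv1$ and $\hat m_t\equiv0$. Use $e_t(2)=p$ for the first half of the units. Then switch to $e_t(2)=1/2$ if the interim Wald test rejects $\tau=0$, and keep $p$ otherwise. For small fixed $p$, the limiting noncoverage of the final Wald interval exceeds its nominal level.

Li and Zhao (2026, Proposition 1(i)(b)) proposed that variance convergence holds when the design uses only recent units. That claim fails in the next example, because dependence propagates from one window to the next.

**Example 2.** In the same population, give probability $0.9$ to the arm that holds a majority among the last $\lfloor\sqrt t\rfloor$ assignments. Randomize evenly if there is no majority. Then variance convergence fails.

Section S1 verifies both examples.

### 2.3 Estimation by variance completion

For a list $a=(a_1,\dots,a_T)$ of vectors in $\mathbb R^Q$, define
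$$k_a(w)=\Big\{\prod_{t=1}^T(1-a_t^\top\nabla)\phi\Big\}\Big(w+\sum_ta_t\Big).$$
This is a polynomial times a normal density, and
$$\int \mathrm e^{i\lambda^\top w}k_a(w)\,dw=\mathrm e^{-\|\lambda\|^2/2}\prod_t(1+i\lambda^\top a_t)\,\mathrm e^{-i\lambda^\top a_t}.\tag{3}$$
Thus $k_a$ has integral one, mean zero and covariance $I-\sum_ta_ta_t^\top$, although it may take negative values. Let $P_a$ be the probability law whose density $p_a$ is proportional to $\max(k_a,0)$.

**Definition 2 (Completed AIPW estimator).** Fix a positive definite $Q\times Q$ *budget* $B$ and a *slack* $\eta\in(0,1/2]$. Let
$$\mathcal E=\{\hat V\preceq(1-\eta)B\},\qquad r_t=(TB)^{-1/2}(\xi_t-\hat\tau).$$
Independently of the data, draw $\Gamma$ from the $\mathrm{Gamma}(T+1,1)$ law conditioned on $\Gamma\ge(1-\eta/12)T$, and put $G=T/\Gamma$. On $\mathcal E$, draw $W$ from $P_{Gr}$, where $Gr=(Gr_1,\dots,Gr_T)$. Off $\mathcal E$, set $W=0$. The completed estimator is
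$$\hat\tau_{\rm c}=\hat\tau+(B/T)^{1/2}W.$$

The construction uses only the $\xi_t$, so the analyst needs the logged probabilities and not the algorithm that produced them. For $Q=1$, the ratio $k_{Gr}/\phi$ is a combination of Hermite polynomials whose coefficients are the elementary symmetric polynomials of the $Gr_t$.

## 3 Design-based theory of the completed AIPW estimator

### 3.1 Sampling properties

Define the standardized error and the standardized effects by
$$\Delta=\sqrt T\,B^{-1/2}(\hat\tau_{\rm c}-\tau),\qquad d_t=(TB)^{-1/2}(\tau_t-\tau),$$
and put
$$D=\sum_td_td_t^\top=\frac{T-1}{T}B^{-1/2}SB^{-1/2}.$$
Let $\nu$ be the average of $P_{Gd}$ over $G$. The law $\nu$ involves neither the design nor the outcome model. If the effects are constant, then $\nu=\mathcal N(0,I)$ exactly.

**Condition 1.** For some $L\ge1$, we have $\|B^{-1/2}(\xi_t-\tau)\|\le L$ for every $t$ and every assignment sequence.

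The analyst need not know $L$. All error bounds are expressed through
$$N=\eta^3T/L^2 .$$

**Theorem 1.** Under Definition 1 and Condition 1, there are positive constants $c,c',N_0$, depending only on $Q$, such that the following holds whenever $N\ge N_0$.

(i) $\|\mathbb E\Delta\|\le \mathrm e^{-cN}$.

(ii) If $D\preceq(1-\eta/2)I$, then
$$\mathbb P(\Delta\in A,\ \mathcal E)\le\nu(A)+\mathrm e^{-cN}\quad\text{for every Borel set }A,\tag{4}$$
$$\mathrm{TV}\{\nu,\mathcal N(0,I-D)\}\le c'\operatorname{tr}(D)/\sqrt N.\tag{5}$$

(iii) If $D\not\preceq(1-\eta/2)I$, then $\mathbb P(\mathcal E)\le \mathrm e^{-cN}$.

In both cases, the law of $\Delta$ is within $\mathbb P(\mathcal E^c)+\mathrm e^{-cN}$ of $\nu$ in total variation. If $N\to\infty$ and $\mathbb P(\mathcal E)\to1$, it is within $o(1)$ of $\mathcal N(0,I-D)$. This central limit theorem allows the realized variance to be random and to depend in any way on the estimation error.

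The next proposition gives one budget that is adequate for all designs with a given overlap. Its constant is not optimized.

**Proposition 1.** Suppose that $|Y_t(z)|\le1$, $|\hat m_t(z)|\le1$ and $e_t(z)\ge\varepsilon$ for all units, arms and histories. Take $B=72\varepsilon^{-1}CC^\top$ and $\eta=1/2$. Then Condition 1 holds with $N=T\varepsilon/8$, and $\mathbb P(\mathcal E^c)\le K\mathrm e^{-T\varepsilon/3}$.

Hence $T\varepsilon\to\infty$ suffices. By comparison, when $\lambda_{\min}(V)$ is of constant order, the conditions of Li and Zhao (2026) ask for $T\varepsilon^2\to\infty$ for normality and $T\varepsilon^3\to\infty$ for coverage, in addition to variance convergence.

### 3.2 Confidence sets

On $\mathcal E$, define
$$\mathcal S_\alpha=\{u\in\mathbb R^Q:\ T(\hat\tau_{\rm c}-u)^\top B^{-1}(\hat\tau_{\rm c}-u)\le\chi^2_{Q,1-\alpha}\},$$
where $\chi^2_{Q,1-\alpha}$ is the usual chi-square quantile. Off $\mathcal E$, set $\mathcal S_\alpha=\mathbb R^Q$.

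**Theorem 2.** Fix $\alpha\in(0,1)$. Under Definition 1 and Condition 1, there are positive constants $c,N_0$, depending only on $(Q,\alpha)$, such that
$$\mathbb P(\tau\in\mathcal S_\alpha)\ge1-\alpha-\mathrm e^{-cN}\qquad\text{whenever }N\ge N_0 .$$
If the effects are constant, then also $\mathbb P(\tau\in\mathcal S_\alpha)\le1-\alpha+\mathrm e^{-cN}+\mathbb P(\mathcal E^c)$.

The lower bound holds for every budget, so a poor choice affects only the size of the set. The polynomial error in (5) does not appear in it. The reason is that heterogeneity raises the Gaussian coverage by a multiple of $\operatorname{tr}(D)$, which exceeds that error.

When variance convergence holds, completion costs nothing to first order.

**Proposition 2.** Under Definition 1 and (2), with $K$ and $C$ fixed, there are nonrandom $B=B_T$ and $\eta=\eta_T\to0$ such that $N\to\infty$, $\mathbb P(\mathcal E)\to1$, and
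$$B^{-1/2}\hat VB^{-1/2}=I+o_{\mathbb P}(1),\qquad W=o_{\mathbb P}(1).$$

Together with Theorem 1, this yields the asymptotic validity of the Wald set based on $(\hat\tau,\hat V)$, with no fourth-moment condition. The same argument applied to $\xi_t-\tau_t$, whose conditional means vanish, yields the central limit theorem of Li and Zhao (2026).

**Remark 1 (Block designs).** The proofs of Theorems 1 and 2 use only (1) and Condition 1. They therefore cover block adaptive randomization. There $t$ indexes blocks, and $\xi_t$ is the block AIPW estimator multiplied by the ratio of the block size to the average block size.

**Remark 2 (Reducing conservativeness).** Li and Zhao (2026) also proposed the sample covariance matrix $\tilde V$ of the $\xi_t-C\hat{\mathbf m}_t$. Its benefit survives without variance convergence. Assume the bounds of Proposition 1, and fix $\varepsilon,B,\eta$ with $\mathbb P(\mathcal E)\to1$. The sample cross-covariance of the bounded martingale differences $\xi_t-\tau_t$ and the bounded predictable vectors $C\hat{\mathbf m}_t$ is $O_{\mathbb P}(T^{-1/2})$. Hence
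$$B-\hat V+\tilde V=B-S+\Omega+o_{\mathbb P}(1),$$
where $\Omega\succeq0$ is the sample covariance matrix of the $\tau_t-C\hat{\mathbf m}_t$. By Theorem 1, the quadratic form in $\mathcal S_\alpha$ may use $B-\hat V+\tilde V$ in place of $B$ without losing asymptotic validity.

### 3.3 Budget estimation

An initial pilot says little about later units when the units are nonexchangeable. We instead extract, after the experiment, a nonadaptive pilot that spans the whole study period.

Suppose $e_t(z)\ge\varepsilon$ for a known $\varepsilon>0$, and proceed as follows.

1. Draw a simple random sample $\mathcal P$ of $n$ units.
2. For $t\in\mathcal P$, retain the record $(t,Z_t,Y_t)$ with probability $\varepsilon/e_t(Z_t)$, using fresh randomness.
3. Let $\hat B$ be any function of $\mathcal P$, the retained records and the covariates, subject to $B_0\preceq\hat B\preceq\kappa B_0$ for a fixed positive definite $B_0$ and a fixed $\kappa\ge1$.
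4. Compute the set of Section 3.2 from the other $T-n$ units with budget $\hat B$, and call it $\hat{\mathcal S}_\alpha$.

**Theorem 3.** Assume Definition 1, and Condition 1 with $B_0$ in place of $B$. There are positive constants $c,c_0,N_0$, depending only on $(Q,\alpha)$, such that
$$\mathbb P(\tau\in\hat{\mathcal S}_\alpha)\ge1-\alpha-\mathrm e^{-cN}\qquad\text{whenever }N\ge N_0\text{ and }\kappa n/T\le c_0 .$$

The estimand here is still the average over all $T$ units.

As an illustration, assume the bounds of Proposition 1 with fixed $\varepsilon$. Suppose the analyst has reference values $e^\circ_t(z)$ and $m^\circ_t(z)$ that obey the same bounds, and whose average absolute distance from $e_t(z)$ and $\hat m_t(z)$ tends to zero in probability. Let $\xi_t^\circ(z)$ be the value of $\xi_t$ under these reference values when $Z_t=z$. Then
$$\hat V=T^{-1}\sum_{t,z}e^\circ_t(z)\,\xi^\circ_t(z)\xi^\circ_t(z)^\top-\tau\tau^\top+o_{\mathbb P}(1).$$
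Each summand involves one potential outcome, and the pilot reveals each potential outcome with probability $\varepsilon n/T$. Inverse probability weighting therefore estimates this matrix consistently if $n\to\infty$.

Take $n=o(T)$ and $\eta<1/2$, and let $\hat B$ be this estimate divided by $1-2\eta$. Provided $\hat B$ falls in the range allowed in step 3, the axes of $\hat{\mathcal S}_\alpha$ are $(1-2\eta)^{-1/2}+o_{\mathbb P}(1)$ times those of the ordinary Wald set. If the reference values are wrong, Theorem 3 still applies.

### 3.4 Lower bounds

In this subsection $K=2$, $C=(-1,1)$, and estimators may be randomized. First, no estimator improves on the exponential order in $T$.

**Proposition 3.** Let $e_t(z)\equiv1/2$ and $B>0$. For every estimator $\check\tau$, there is a population with constant effects and outcomes in $[-1,1]$ for which
$$\sup_u\big|\mathbb P\{\sqrt{T/B}\,(\check\tau-\tau)\le u\}-\Phi(u)\big|\ \ge\ 2^{-T-2}\,\bar\Phi(2\sqrt{BT}).$$

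Second, a normal limit must pay for the least favorable sequence of treatment probabilities that the design follows with nonvanishing probability. Draw the population as $Y_t(z)=\epsilon_t+\theta_t(z)$, with independent standard normal $\epsilon_t$ and nonrandom $\theta$. Let $\mathbb P_\theta$ include this draw.

**Proposition 4.** Let $e_t^\circ(z)$ be nonrandom treatment probabilities, bounded away from zero, with $v_T=T^{-1}\sum_{t,z}1/e^\circ_t(z)\to v$. Suppose that
$$\liminf_{T\to\infty}\mathbb P_0\Big\{T^{-1}\sum_t|e_t(1)-e_t^\circ(1)|\le\delta\Big\}>0\quad\text{for every }\delta>0.\tag{6}$$
Let $B>0$. If $\sqrt T(\check\tau-\tau)$ converges in distribution to $\mathcal N(0,B)$ under $\mathbb P_\theta$ whenever $\max_{t,z}|\theta_t(z)|=O(T^{-1/2})$, then $B\ge v$.

Suppose a design selects among finitely many such sequences, each with nonvanishing probability. With $\hat m_t\equiv0$, the observed variance $\hat V$ is within $o_{\mathbb P}(1)$ of the value $v$ of the selected sequence. Theorem 1, applied conditionally on the population with $L^2=O_{\mathbb P}(\log T)$, attains every $B$ above the largest of these values. Proposition 4 excludes every $B$ below it.

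## 4 Extension to many arms and history-dependent outcomes

We now let $K$ be arbitrary and allow $Y_t(z)$ to be any function of $Z_1,\dots,Z_{t-1}$. Then $\bar Y(z)$ is an average along the realized history, and its contrasts are contemporaneous effects in the presence of carryover. Fixed potential outcomes are a special case.

Fix budgets $B_z>0$ and a slack $\eta\in(0,1/2]$. In this section, let $x_t,d_t\in\mathbb R^K$ have coordinates
$$x_t(z)=\frac{\tilde Y_t(z)}{\sqrt{TB_z}},\qquad d_t(z)=\frac{Y_t(z)-\hat m_t(z)}{\sqrt{TB_z}},$$
and let $\tilde{\mathcal E}=\{\sum_tx_t(z)^2\le1-\eta\text{ for all }z\}$. The budgets need only cover the residuals, so better predictions permit smaller budgets.

On $\tilde{\mathcal E}$, draw $W_z$ from the one-dimensional law $P_{(x_1(z),\dots,x_T(z))}$, independently across arms. Off $\tilde{\mathcal E}$, set $W_z=0$. Define
$$\hat Y_{\rm c}(z)=T^{-1}\sum_t\hat Y_t(z)+\sqrt{B_z/T}\,W_z,\qquad \tilde\Delta(z)=\sqrt{T/B_z}\,\{\hat Y_{\rm c}(z)-\bar Y(z)\}.$$
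For the analysis only, let $\omega_1,\dots,\omega_T$ be standard exponential variables, independent of each other and of everything else. Put $\zeta=\sum_t(\omega_t-1)d_t$.

**Theorem 4.** Assume Definition 1, and suppose that $|\tilde Y_t(z)|\le L\sqrt{B_z}$ always, with $L\ge1$. Let $N=\eta^3T/L^2$, and let $\gamma$ be the standard normal law on $\mathbb R^K$. There are absolute positive constants $c,N_0$ such that, whenever $N\ge N_0$:

(i) $\mathbb P(\tilde\Delta-\zeta\in A,\ \tilde{\mathcal E})\le\gamma(A)+K\mathrm e^{-cN}$ for every Borel set $A$;

(ii) $\mathbb P(\tilde\Delta\notin A,\ \tilde{\mathcal E})\le \mathrm e\,\{\gamma(A^c)+K\mathrm e^{-cN}\}$ for every closed convex set $A$.

Part (i) identifies the effect of nonexchangeability. The estimator is Gaussian around a version of the estimand whose residuals carry exponential weights, as in the Bayesian bootstrap (Rubin, 1981).

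Part (ii) returns to the original estimand at the price of replacing $\alpha$ by $\alpha/\mathrm e$. For example, choose $q$ so that $\{2\Phi(q)-1\}^K=1-\alpha/\mathrm e$. Report the intervals $\hat Y_{\rm c}(z)\pm q\sqrt{B_z/T}$ on $\tilde{\mathcal E}$, and the whole line otherwise. Their simultaneous coverage is at least $1-\alpha-K\mathrm e^{1-cN}$. As $K\to\infty$ we have $q\sim\sqrt{2\log K}$, so the factor $\mathrm e$ does not affect the width to first order.

Under the bounds of Proposition 1, we may take $B_z=16/\varepsilon$, $\eta=1/2$ and $N=T\varepsilon/8$, and then $\mathbb P(\tilde{\mathcal E}^c)\le K\mathrm e^{-T\varepsilon/3}$ by (S4) below. If $\varepsilon$ is of order $1/K$, all error terms vanish when $K=o(T/\log T)$. For $K$ of larger order than $T/\log T$, even uniform randomization leaves some arms empty with probability tending to one.

## 5 Discussion

We have shown that one sampling law serves all adaptive designs and outcome models whose observed variance stays below a budget. This extends design-based Wald inference to experiments where variance convergence fails, with an exponentially small coverage error.

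The method has costs. The estimator is randomized, so the seed should be fixed in advance. The width is set by the budget, and we do not claim that one data-driven budget matches the ordinary Wald set in every case covered by (2). We have not optimized the constants, the power of $\eta$, or the factor $\mathrm e$ in Theorem 4. Performance at moderate sample sizes remains to be studied.

# Supplementary Material

Section S1 verifies the examples. Section S2 proves three lemmas. Sections S3 and S4 prove the results of Sections 3 and 4.

**Notation and useful facts.** We write $a\lesssim b$ if $a$ is at most $b$ times a constant depending only on $Q$. The constant $c>0$ may decrease from line to line, and $N_0$ is taken large enough to absorb constant factors into $\mathrm e^{-cN}$. Let $\phi_\Sigma$ be the $\mathcal N(0,\Sigma)$ density, and let $k^+$ and $k^-$ be the positive and negative parts of $k$. Since $p_a=k_a^+/(1+\int k_a^-)$,
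$$\|p_a-k_a\|_1\le2\int k_a^-\le2\|k_a-\phi_\Sigma\|_1\quad\text{for any positive definite }\Sigma.\tag{S1}$$
If $\Sigma_1,\Sigma_2\succeq sI$, Pinsker's inequality gives $\|\phi_{\Sigma_1}-\phi_{\Sigma_2}\|_1\lesssim\|\Sigma_1-\Sigma_2\|/s$.

If $\eta^2T\ge576$, Chebyshev's inequality shows that the event on which $\Gamma$ is conditioned has probability at least $1/2$. In that case $\mathbb E|G^2-1|\lesssim T^{-1/2}$. In all cases, $G\le12/11$ and $G^2(1-\eta/3)\le1-\eta/6$.

## S1 Additional results

**Example 1.** Put $v=1/\{p(1-p)\}$ and $q=\Phi^{-1}(1-\alpha/2)$, and let $\epsilon_1,\epsilon_2$ be independent standard normal variables. The conditional variance of $\xi_t$ is $v$ or $4$. By the central limit theorem in each half, the final Wald statistic converges in distribution to the variable that equals
$$\frac{\sqrt v\,\epsilon_1+2\epsilon_2}{\sqrt{v+4}}\ \text{ if }|\epsilon_1|>q,\qquad\frac{\epsilon_1+\epsilon_2}{\sqrt2}\ \text{ otherwise.}$$
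As $p\to0$, the limiting noncoverage tends to $\alpha+\mathbb P(|\epsilon_1|\le q,\ |\epsilon_1+\epsilon_2|>\sqrt2q)$, which exceeds $\alpha$.

**Example 2.** Consider a sequence that starts with $t_0$ assignments to arm 1 and then chooses arm 1 independently with probability $0.9$. By Hoeffding's inequality, arm 1 ever loses its majority with probability at most $\sum_{t>t_0}\exp(-0.32\lfloor\sqrt t\rfloor)$. This is below one for large $t_0$. Conditionally on the initial run, the design can be coupled with this sequence until the majority is lost. Hence $e_t(1)=0.9$ for all large $t$ with positive probability. By symmetry, the same holds for arm 2.

On these two events, $\check V$ converges to
$$\begin{pmatrix}1/9&-1\\-1&9\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}9&-1\\-1&1/9\end{pmatrix},$$
respectively. Since $V$ is bounded, variance convergence fails. The sum of the two matrices is positive definite, so $\lambda_{\min}(V)$ stays away from zero. The inverse probabilities are bounded, so the hypotheses of the cited proposition hold with window exponent $1/2$.

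## S2 Lemmas

**Lemma S1.** Let $0<s\le1$. Suppose that $\Sigma=I-\sum_ta_ta_t^\top\succeq sI$ and $\max_t\|a_t\|\le b$. Put $R=s^{3/2}/(16Qb)$, and assume $R\ge1$. Then

(i) $\displaystyle\int(1+\|w\|)k_a^-(w)\,dw+\int_{\|w\|>R}|k_a(w)|\,dw\lesssim \mathrm e^{-R^2/8}$;

(ii) $\|k_a-\phi_\Sigma\|_1\lesssim bs^{-3/2}\sum_t\|a_t\|^2$.

**Proof.** Let $\tilde a_t=\Sigma^{-1/2}a_t$ and $\rho=\sum_t\|\tilde a_t\|^3$. Then
$$\max_t\|\tilde a_t\|\le\frac1{16R},\qquad\rho\le bs^{-3/2}\sum_t\|a_t\|^2\le\frac1{16R}.$$
Put $h(w)=\det(\Sigma)^{1/2}k_a(\Sigma^{1/2}w)$. Since $\Sigma^{-1}=I+\sum_t\tilde a_t\tilde a_t^\top$, (3) shows that $h$ has Fourier transform
$$\mathrm e^{-\|\lambda\|^2/2}\prod_tg(\lambda^\top\tilde a_t),\qquad g(u)=(1+iu)\,\mathrm e^{-iu-u^2/2}.$$
For real $u$, we have $|g(u)|\le1$ and $g'(u)=-iu^2\mathrm e^{-iu-u^2/2}$. Hence $|g(u)-1|\le|u|^3/3$.

*Tilting.* For $\|\theta\|\le2R$, put $u_t=\theta^\top\tilde a_t$, so that $|u_t|\le1/8$. Define
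$$M(\theta)=\mathrm e^{\|\theta\|^2/2}\prod_t(1+u_t)\,\mathrm e^{-u_t+u_t^2/2},\qquad\mu=\nabla\log M.$$
The Hessian of $\log M$ is $J=I+\sum_t\{1-(1+u_t)^{-2}\}\tilde a_t\tilde a_t^\top$. We have $M(0)=1$, $\mu(0)=0$, and
$$\|J-I\|\le3\|\theta\|\rho\le3/8.\tag{S2}$$
Because $h$ is a polynomial times a normal density, its transform formula holds for complex arguments. Applying Fourier inversion to $\mathrm e^{\theta^\top w}h(w)$ and collecting terms gives
$$h(w)=\frac{M(\theta)\,\mathrm e^{-\theta^\top w}}{(2\pi)^Q}\int \mathrm e^{\,i\lambda^\top\{\mu(\theta)-w\}-\lambda^\top J\lambda/2}\,\Pi(\lambda)\,d\lambda,\qquad\Pi(\lambda)=\prod_tg\Big(\frac{\lambda^\top\tilde a_t}{1+u_t}\Big).\tag{S3}$$
Here $|\Pi|\le1$ and $|\Pi(\lambda)-1|\le\frac12\sum_t|\lambda^\top\tilde a_t|^3$.

*Positivity for $\|w\|\le R$.* By (S2), the map $\theta\mapsto w+\theta-\mu(\theta)$ is a contraction of the ball of radius $2R$ into itself. At its fixed point, $\mu(\theta)=w$. The integral in (S3) is then a positive multiple of $\mathbb E\,\Pi(\lambda)$, where $\lambda\sim\mathcal N(0,J^{-1})$. Since $J^{-1}\preceq(8/5)I$, we have $\mathbb E|\Pi(\lambda)-1|\le2\rho<1$. As $h$ is real, $h(w)>0$.

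*Tails.* For $\|w\|>R$, take $\theta=Rw/\|w\|$. By (S2), $\log M(\theta)\le3R^2/4$, so (S3) gives $|h(w)|\lesssim \mathrm e^{-R\|w\|/4}$. Therefore
$$\int_{\|w\|>R}(1+\|w\|)|h(w)|\,dw\lesssim \mathrm e^{-R^2/8}.$$
Since $\|\Sigma^{1/2}w\|\le\|w\|$, this and the positivity prove (i).

*Normal approximation.* For $w\ne0$, take $\theta=w/\|w\|$. By (S2), each of $\|J-I\|$, $\|\mu(\theta)-\theta\|$ and $|\log M(\theta)-1/2|$ is at most $3\rho$. Subtract from (S3) the same formula for $\phi$, which is the case $\tilde a_t\equiv0$. This gives
$$|h(w)-\phi(w)|\lesssim\rho\,\mathrm e^{-\|w\|}\int(1+\|\lambda\|^3)\,\mathrm e^{-\|\lambda\|^2/4}\,d\lambda .$$
Integrating over $w$ proves (ii). ∎

For a list $x=(x_1,\dots,x_T)$, define
$$f_x=\mathbb E_G\prod_t(1-Gx_t^\top\nabla)\phi .$$
This function is affine in each $x_t$. If $\sum_tx_t=0$, it equals $\mathbb E_Gk_{Gx}$. The gamma rescaling makes $f_x$ nearly equivariant under translation, which lets us center at $\hat\tau$ instead of the unknown $\tau$.

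**Lemma S2.** Suppose $\eta^2T\ge576$ and $\sum_tx_tx_t^\top\preceq(1-\eta/3)I$. Put $m=\sum_tx_t$ and $r_t=x_t-m/T$. Then
$$\sup_w|f_x(w)-f_r(w-m)|\lesssim\eta^{-(Q+1)/2}\,\mathrm e^{-\eta^2T/288}.$$

**Proof.** The Fourier transform of $f_x$ is $\mathrm e^{-\|\lambda\|^2/2}F_x(\lambda)$, where $F_x(\lambda)=\mathbb E_G\prod_t(1+iG\lambda^\top x_t)$. Fix $\lambda$, and put
$$v=\lambda^\top m,\qquad u_t=T\lambda^\top r_t,\qquad s_0=(1-\eta/12)T,\qquad\Psi(s)=\frac{\mathrm e^{-s}}{T!}\prod_t(s+iu_t).$$
Let $\pi_0\ge1/2$ be the probability that a $\mathrm{Gamma}(T+1,1)$ variable exceeds $s_0$. Then
$$\pi_0F_r(\lambda)=\int_{s_0}^\infty\Psi(s)\,ds,\qquad\pi_0F_x(\lambda)=\mathrm e^{iv}\int_{s_0}^\infty\Psi(s+iv)\,ds .$$
The function $\Psi$ is entire and decays as $\operatorname{Re}s\to\infty$. By Cauchy's theorem,
$$|F_x(\lambda)-\mathrm e^{iv}F_r(\lambda)|\le2|v|\max_{|y|\le|v|}|\Psi(s_0+iy)| .$$
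Since $\sum_tu_t=0$, for $|y|\le|v|$ we have
$$\sum_t(y+u_t)^2\le\sum_t(v+u_t)^2=T^2\sum_t(\lambda^\top x_t)^2\le(1-\eta/6)\,s_0^2\|\lambda\|^2 .$$
Using $|1+iu|\le \mathrm e^{u^2/2}$ and $T!\ge\sqrt T\,(T/\mathrm e)^T$, we obtain
$$|\Psi(s_0+iy)|\le\frac{\mathrm e^{-s_0}s_0^T}{T!}\,\mathrm e^{(1-\eta/6)\|\lambda\|^2/2}\le T^{-1/2}\,\mathrm e^{-\eta^2T/288}\,\mathrm e^{(1-\eta/6)\|\lambda\|^2/2}.$$
Also $|v|\le\sqrt T\|\lambda\|$. The transforms of $f_x$ and $f_r(\cdot-m)$ therefore differ by at most $2\|\lambda\|\,\mathrm e^{-\eta\|\lambda\|^2/12}\,\mathrm e^{-\eta^2T/288}$. Fourier inversion completes the proof. ∎

**Lemma S3.** Let $\psi(\mu,D)$ be the probability that a $\mathcal N(\mu,I-D)$ vector has squared norm above $\chi^2_{Q,1-\alpha}$. There are $c_1,c_2>0$, depending only on $(Q,\alpha)$, such that
$$\psi(\mu,D)\le\alpha-c_1\operatorname{tr}(D)+c_2\|\mu\|^2\qquad\text{for all }\mu\text{ and all }0\preceq D\preceq I .$$

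**Proof.** Let $u=\|D\|\ge\operatorname{tr}(D)/Q$, and let $\epsilon_j$ be independent standard normal variables. Then
$$\psi(0,D)\le\mathbb P\Big\{(1-u)\epsilon_1^2+\sum_{j=2}^Q\epsilon_j^2>\chi^2_{Q,1-\alpha}\Big\}.$$
The right side decreases in $u$. At $u=0$ it equals $\alpha$ and has a negative derivative. Hence $\psi(0,D)\le\alpha-cu$.

If $u\le1/2$, then $\psi(\cdot,D)$ is even and has uniformly bounded second derivatives, and the claim follows.

Now let $u>1/2$. The function $\psi$ is uniformly continuous on $\{\|\mu\|^2\le\chi^2_{Q,1-\alpha}/2\}\times\{0\preceq D\preceq I\}$, because the boundary sphere is null under all these laws. So there is $\mu_0>0$ such that $\psi(\mu,D)\le\alpha-c/4$ for $\|\mu\|\le\mu_0$. This gives the claim with $c_1=c/(4Q)$. For $\|\mu\|>\mu_0$, the claim is trivial once $c_2\ge(1+c_1Q)/\mu_0^2$. ∎

## S3 Proofs of the results in Section 3

### S3.1 Proofs of the finite-sample results

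**Proof of Theorem 1.** Put $x_t=(TB)^{-1/2}(\xi_t-\tau)$, $m=\sum_tx_t$ and $b=L/\sqrt T$. Then
$$\|x_t\|\le b,\qquad\mathbb E(x_t\mid\mathcal F_{t-1})=d_t,\qquad\sum_td_t=0,\qquad r_t=x_t-m/T,\qquad\Delta=m+W .$$
Moreover, $b^2=\eta^3/N$ and $\eta^2T\ge N/\eta$.

Call a list $a$ *admissible* if $\max_t\|a_t\|\le2b$ and $\sum_ta_ta_t^\top\preceq(1-\eta/3)I$. For such a list, Lemma S1 applies to $Ga$ with $s=\eta/6$ and norm bound $3b$. The corresponding $R$ is a constant multiple of $\sqrt N$. Let $\delta_1\le \mathrm e^{-cN}$ be the resulting bound in Lemma S1(i).

*Step 1: the bias.* On $\mathcal E$, the list $r$ is admissible. Since $k_{Gr}$ has mean zero, the mean of $P_{Gr}$ has norm at most $\int\|w\|k^-_{Gr}(w)\,dw\le\delta_1$. As $\mathbb Em=0$, part (i) follows.

*Step 2: stopping.* For $t=0,\dots,T$, define
$$U_t=\sum_{j\le t}x_jx_j^\top+\sum_{j>t}d_jd_j^\top .$$
Let $\sigma$ be the first $t$ with $\|U_t\|>1-\eta/2$, and let $\sigma=\infty$ if there is none. This is a stopping time because the $d_j$ are nonrandom. We claim that $\mathbb P(\mathcal E,\ \sigma<\infty)\le \mathrm e^{-cN}$.

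Azuma's inequality, applied to each coordinate of $m=\sum_t(x_t-d_t)$, gives
$$\mathbb P(\|m\|^2>\eta T/4)\le2Q\,\mathrm e^{-\eta/(32Qb^2)}\le2Q\,\mathrm e^{-N/(32Q)} .$$
On $\mathcal E\cap\{\|m\|^2\le\eta T/4\}$, we have $U_T=\sum_tr_tr_t^\top+mm^\top/T\preceq(1-3\eta/4)I$.

On $\{\sigma<\infty\}$, condition on $\mathcal F_\sigma$ and let $u$ be a leading unit eigenvector of $U_\sigma$. Put $y_j=(u^\top x_j)^2\in[0,b^2]$ and $\theta=\eta/(4b^2)$. Then $\mathrm e^{-\theta y_j}\le1-\theta(1-\eta/8)y_j$. For $j>\sigma$, Jensen's inequality gives $\mathbb E(y_j\mid\mathcal F_{j-1})\ge(u^\top d_j)^2$. By successive conditioning,
$$\mathbb E\big(\mathrm e^{-\theta u^\top U_Tu}\mid\mathcal F_\sigma\big)\le \mathrm e^{-\theta(1-\eta/8)u^\top U_\sigma u}\le \mathrm e^{-\theta(1-5\eta/8)} .$$
Markov's inequality bounds the conditional probability of $U_T\preceq(1-3\eta/4)I$ by $\mathrm e^{-\theta\eta/8}\le \mathrm e^{-N/32}$. This proves the claim.

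Since $U_0=D$, part (iii) is the case $\sigma=0$. From now on, assume $\sigma\ge1$.

*Step 3: an exact identity.* Put $x_t'=x_t$ for $t\le\sigma$ and $x'_t=d_t$ for $t>\sigma$. The event $\{t\le\sigma\}$ belongs to $\mathcal F_{t-1}$, so $\mathbb E(x'_t\mid\mathcal F_{t-1})=d_t$. Also
$$\sum_tx'_tx_t'^\top=U_{\min(\sigma,T)}\preceq(1-\eta/2+b^2)I\preceq(1-\eta/3)I .$$
Because $f_x$ is affine in each argument and the $d_t$ are nonrandom, conditioning replaces $x'_T,x'_{T-1},\dots,x'_1$ by their conditional means in turn. Thus
$$\mathbb Ef_{x'}(w)=f_d(w)\quad\text{for every }w .$$

*Step 4: proof of (4).* Put $m'=\sum_tx'_t$ and $r'_t=x'_t-m'/T$. Both $r'$ and $d$ are admissible. Let $\Delta'=m'+W'$, with $W'$ drawn from $P_{Gr'}$. We may take $\Delta'=\Delta$ on $\mathcal E\cap\{\sigma=\infty\}$.

Let $p'$ be the density of $\Delta'$, and let $\delta_2$ be the bound in Lemma S2. Since $(1+\delta_1)p_{Gr'}\ge k_{Gr'}$, Lemma S2 and Step 3 give
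$$(1+\delta_1)\,p'(w)\ge\mathbb Ef_{r'}(w-m')\ge\mathbb Ef_{x'}(w)-\delta_2=f_d(w)-\delta_2 .$$
Let $p_\nu$ be the density of $\nu$. By (S1) and Lemma S1(i), $\|p_\nu-f_d\|_1\le2\delta_1$ and $\int_{\|w\|>R}|f_d|\le\delta_1$. Hence
$$\mathrm{TV}(\Delta',\nu)=\int(p_\nu-p')^+\le4\delta_1+\delta_2\operatorname{vol}\{\|w\|\le R\}.$$
The last term is $\lesssim(N/\eta)^{(Q+1)/2}\,\mathrm e^{-N/(288\eta)}\lesssim \mathrm e^{-cN}$. Finally,
$$\mathbb P(\Delta\in A,\ \mathcal E)\le\mathbb P(\Delta'\in A)+\mathbb P(\mathcal E,\ \sigma<\infty),$$
and Step 2 gives (4).

*Step 5: proof of (5).* By Lemma S1(ii) and (S1),
$$\|p_{Gd}-\phi_{I-G^2D}\|_1\lesssim b\eta^{-3/2}\operatorname{tr}(D)=\operatorname{tr}(D)/\sqrt N .$$
Both $I-G^2D$ and $I-D$ dominate $(\eta/6)I$, so
$$\mathbb E\|\phi_{I-G^2D}-\phi_{I-D}\|_1\lesssim\frac{\operatorname{tr}(D)}{\eta\sqrt T}\le\frac{\operatorname{tr}(D)}{\sqrt N}.$$
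Averaging over $G$ proves (5). ∎

**Proof of Proposition 1.** The variables $\varepsilon^2\tilde Y_t(z)^2/4$ lie in $[0,1]$ and have conditional means at most $\varepsilon$. The multiplicative Chernoff bound, whose proof uses only these two facts, gives
$$\mathbb P\Big\{\max_zT^{-1}\sum_t\tilde Y_t(z)^2>8/\varepsilon\Big\}\le K\mathrm e^{-T\varepsilon/3}.\tag{S4}$$
For each $t$, at most one $\tilde Y_t(z)$ is nonzero. Hence $\hat{\mathbf Y}_t\hat{\mathbf Y}_t^\top\preceq2KI+2\operatorname{diag}\{\tilde Y_t(z)^2\}$. Since $K\le1/\varepsilon$ and $T/(T-1)\le2$, outside the event in (S4) we have $\hat V\preceq36\varepsilon^{-1}CC^\top=B/2$.

Finally, $\|\hat{\mathbf Y}_t-\bar{\mathbf Y}\|\le4/\varepsilon$ and $\|B^{-1/2}C\|^2=\varepsilon/72$. So Condition 1 holds with $L^2=1/\varepsilon$. ∎

**Proof of Theorem 2.** Noncoverage is the event $\mathcal E\cap\{\|\Delta\|^2>\chi^2_{Q,1-\alpha}\}$. In case (iii) of Theorem 1, its probability is at most $\mathrm e^{-cN}$. In case (ii), (4), (5) and Lemma S3 bound it by
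$$\alpha-c_1\operatorname{tr}(D)+c'\operatorname{tr}(D)/\sqrt N+\mathrm e^{-cN}.$$
This is at most $\alpha+\mathrm e^{-cN}$ once $N\ge(c'/c_1)^2$. For constant effects, apply (4) to the ball $\{\|w\|^2\le\chi^2_{Q,1-\alpha}\}$ with $\nu=\mathcal N(0,I)$. ∎

**Proof of Theorem 3.** Take $c_0\le1/2$, so that $T'=T-n\ge T/2$.

*Conditioning on the pilot.* Enlarge $\mathcal F_t$ to contain $\mathcal P$ and the retention decisions up to time $t$. For $t\in\mathcal P$, let $Z_t^*=Z_t$ if the record is retained, and $Z_t^*=0$ otherwise. Then $\mathbb P(Z^*_t=z\mid\mathcal F_{t-1})=\varepsilon$ for $z=1,\dots,K$. Given $\mathcal P$, the variables $(Z^*_j)_{j>t}$ are therefore independent of $\mathcal F_t$.

With $\mathcal G=\sigma\{\mathcal P,(Z^*_j)_{j\in\mathcal P}\}$, it follows that
$$\mathbb E(\xi_t\mid\mathcal G\vee\mathcal F_{t-1})=\tau_t\qquad\text{for }t\notin\mathcal P .$$
The budget $\hat B$ is $\mathcal G$-measurable. So Theorem 1 applies conditionally on $\mathcal G$ to the remaining units, with their average effect $\tau'$ as the estimand. Condition 1 holds with $2L$, so $N$ is reduced by a factor of at most $8$.

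Let $D'$ be the corresponding matrix $D$, and put $\mu=\sqrt{T'}\hat B^{-1/2}(\tau'-\tau)$. Call the pilot *regular* if $D'\preceq(1-\eta/2)I$. For an irregular pilot, the conditional noncoverage is at most $\mathrm e^{-cN}$. For a regular pilot and large $N_0$, Theorem 1 and Lemma S3 bound it by
$$\alpha-(c_1/2)\operatorname{tr}(D')+c_2\|\mu\|^2+\mathrm e^{-cN}.$$

*Averaging over the pilot.* Let $s$ be the trace of the sample covariance matrix of the $B_0^{-1/2}\tau_t$ over all units. Let $s'$ be the same trace over the units outside $\mathcal P$. The formulas for simple random sampling and the bounds on $\hat B$ give
$$\mathbb Es'=s,\qquad\mathbb E\|\mu\|^2\le ns/T,\qquad\operatorname{tr}(D')\ge s'/(2\kappa).$$
The variable $\Xi=(T-1)s-(T'-1)s'$ is nonnegative and has mean $ns$.

Suppose first that $s\ge4\kappa Q$. A regular pilot has $s'\le2\kappa Q\le s/2$, and hence $\Xi\ge(T-1)s/2$. By Markov's inequality, this has probability at most $2n/(T-1)$. That is below $\alpha$ for small $c_0$, which proves the theorem in this case.

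Suppose now that $s<4\kappa Q$. Then $s'\le3s\le12\kappa Q$. Put $c_3=\min\{c_1/4,\ \alpha/(12Q)\}$. For every pilot, regular or not, the conditional noncoverage is at most
$$\alpha-c_3s'/\kappa+c_2\|\mu\|^2+\mathrm e^{-cN}.$$
Its expectation is at most $\alpha-c_3s/\kappa+c_2ns/T+\mathrm e^{-cN}$. Taking $c_0\le c_3/c_2$ completes the proof. ∎

**Proof of Proposition 3.** Let population $0$ have all outcomes equal to zero. For each $\mathbf z\in\{1,2\}^T$, define a population with constant effect $-1$ by
$$\mathbf Y_t=(0,-1)^\top\ \text{ if }z_t=1,\qquad\mathbf Y_t=(1,0)^\top\ \text{ if }z_t=2 .$$
Under assignment $\mathbf z$, it produces the same data as population $0$. Therefore $\mathbb P_0(\check\tau>w)\le\sum_{\mathbf z}\mathbb P_{\mathbf z}(\check\tau>w)$ for every $w$.

Let $\delta$ be the largest Kolmogorov error among these finitely many populations. Put $u=2\sqrt{BT}$ and $w=u\sqrt{B/T}$. Using $\bar\Phi(u+a)\le \mathrm e^{-ua}\bar\Phi(u)$ for $a\ge0$,
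$$\bar\Phi(u)-\delta\le2^T\big\{\bar\Phi(u+\sqrt{T/B})+\delta\big\}\le2^T\mathrm e^{-2T}\bar\Phi(u)+2^T\delta .$$
Since $2^T\mathrm e^{-2T}\le1/2$, we get $\delta\ge2^{-T-2}\bar\Phi(u)$. ∎

### S3.2 Proofs of the asymptotic results

**Proof of Proposition 2.** Put $\Lambda=CVC^\top+S$ and $y_t=(T\Lambda)^{-1/2}(\xi_t-\tau)$. We have $\|\Lambda^{-1/2}C\|^2\le1/\lambda_{\min}(V)$. The second part of (2) therefore gives a nonrandom bound $\|y_t\|\le b$ with $T^{-1/2}\le b\to0$. The first part gives
$$\sum_t\mathbb E(y_ty_t^\top\mid\mathcal F_{t-1})=\Lambda^{-1/2}\{C\check VC^\top+(1-1/T)S\}\Lambda^{-1/2}=I+o_{\mathbb P}(1).$$
By orthogonality of martingale differences, the mean squared Frobenius distance between this matrix and $\sum_ty_ty_t^\top$ is at most $\sum_t\mathbb E\|y_t\|^4\le Qb^2$. Also $\mathbb E\|\sum_ty_t\|^2\le Q$. Hence $\Lambda^{-1/2}\hat V\Lambda^{-1/2}=I+o_{\mathbb P}(1)$.

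Let $\eta\to0$ so slowly that $\eta^3/b^2\to\infty$ and $\mathbb P\{\hat V\preceq(1+\eta)\Lambda\}\to1$. Take $B=\Lambda/(1-2\eta)$. Then $N\to\infty$, $\mathbb P(\mathcal E)\to1$ and $B^{-1/2}\hat VB^{-1/2}=I+o_{\mathbb P}(1)$.

On $\mathcal E$, Lemma S1(ii) and (S1) place the conditional law of $W$ within $O(N^{-1/2})$ of $\mathcal N(0,\,I-G^2\sum_tr_tr_t^\top)$. This covariance matrix is $o_{\mathbb P}(1)$, so $W=o_{\mathbb P}(1)$. ∎

**Proof of Proposition 4.** For $h>0$, take $\theta_t(z)=(-1)^zh/\{v_T\sqrt T\,e_t^\circ(z)\}$, so that $\tau=h/\sqrt T$. The log likelihood ratio of the observed data relative to $\mathbb P_0$ is
$$\sum_t\theta_t(Z_t)Y_t-\frac12\sum_t\theta_t(Z_t)^2=hM_T-\frac{h^2}2I_T,$$
where $M_T$ and $I_T$ do not depend on $h$. Under $\mathbb P_0$, we have $\mathbb EM_T^2=O(1)$ and
$$I_T=v_T^{-2}\,T^{-1}\sum_{t,z}e_t(z)/e_t^\circ(z)^2+o_{\mathbb P}(1).$$
On the event in (6), $I_T\le1/v+a\delta+o_{\mathbb P}(1)$, where $a>0$ does not depend on $\delta$.

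By tightness, there are $u$ and $p>0$, not depending on $h$, such that for all large $T$,
$$\mathbb P_0\big(|M_T|\le u,\ \sqrt T\check\tau\le u,\ I_T\le1/v+2a\delta\big)\ge p .$$
A change of measure gives
$$\Phi\Big(\frac{u-h}{\sqrt B}\Big)=\lim_{T\to\infty}\mathbb P_\theta(\sqrt T\check\tau\le u)\ge p\exp\Big\{-hu-\frac{h^2}2\Big(\frac1v+2a\delta\Big)\Big\}.$$
Letting $h\to\infty$ yields $1/B\le1/v+2a\delta$. Now let $\delta\to0$. ∎

## S4 Proof of the result in Section 4

**Proof of Theorem 4.** Here $d_t=\mathbb E(x_t\mid\mathcal F_{t-1})$ may be random, and $\tilde\Delta=\sum_t(x_t-d_t)+W$ with $W=(W_1,\dots,W_K)^\top$.

Let $\sigma$ be the first $t$ with $\max_z\sum_{j\le t}x_j(z)^2>1-\eta$, and let $\sigma=\infty$ if there is none. Put $x'_t=x_t\mathbf 1(t\le\sigma)$ and $d'_t=d_t\mathbf 1(t\le\sigma)$. Then $d'_t=\mathbb E(x'_t\mid\mathcal F_{t-1})$, and for every arm
$$\sum_tx'_t(z)^2\le1-\eta+L^2/T\le1-\eta/2 .$$
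Draw $W'_z$ from $P_{x'(z)}$, independently across arms, and put
$$\Theta=\sum_tx'_t+W'-\sum_t\omega_td'_t .$$
On $\tilde{\mathcal E}$ we have $\sigma=\infty$, so we may take $\Theta=\tilde\Delta-\zeta$ there.

*Part (i).* Lemma S1 with $Q=1$, together with (S1), gives $\|p_{x'(z)}-k_{x'(z)}\|_1\le\delta$ for each arm, where $2\delta\le \mathrm e^{-cN}$ and $c$ is absolute. We may assume $K\delta\le1$, since (i) is otherwise trivial. Replace the conditional density $\prod_zp_{x'(z)}(w_z)$ of $W'$ by $\prod_zk_{x'(z)}(w_z)$. This turns the law of $\Theta$ into a finite signed measure, and changes the measure of any set by at most $(1+\delta)^K-1\le2K\delta$.

Each $x'_t$ has at most one nonzero coordinate, so $\prod_z\{1+i\lambda_zx'_t(z)\}=1+i\lambda^\top x'_t$. Also $\mathbb E\,\mathrm e^{-iu\omega_t}=1/(1+iu)$. By (3), the signed measure has Fourier transform
$$\mathrm e^{-\|\lambda\|^2/2}\ \mathbb E\prod_t\frac{1+i\lambda^\top x'_t}{1+i\lambda^\top d'_t}.$$
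Each factor is bounded and has conditional mean one, so the expectation equals one. The signed measure is therefore $\gamma$, which proves (i).

*Part (ii).* We use Grünbaum's inequality in the following form: a real random variable with a log-concave density is at most its mean with probability at least $1/\mathrm e$ (Lovász and Vempala, 2007, Lemma 5.4).

We may assume that $A$ is nonempty. Condition on the data and on $W$, and suppose that $\tilde\Delta\notin A$. Choose $u$ with $u^\top\tilde\Delta>\sup_{w\in A}u^\top w$. The variable $u^\top\zeta$ is a linear combination of independent centered exponential variables. It is either identically zero or log-concave with mean zero. Hence $u^\top\zeta\le0$ with conditional probability at least $1/\mathrm e$, and in that case $\tilde\Delta-\zeta\notin A$. It follows that
$$\mathbb P(\tilde\Delta\notin A,\ \tilde{\mathcal E})\le \mathrm e\,\mathbb P(\tilde\Delta-\zeta\notin A,\ \tilde{\mathcal E}).$$
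Applying (i) to $A^c$ completes the proof. ∎
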